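# An Exact Classification of the Belief States That Admit Darwiche and Pearl's Postulates for Iterated Belief Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan et al. transferred the Darwiche–Pearl (DP) postulates (C1)–(C4), together with (Nat), (Lex) and (Ind), to Katsuno–Mendelzon (KM) update on belief states. They found one belief state from which none of (C1), (C2) and (Nat) can be satisfied. We determine all such states, for every combination of the seven postulates. We work in a finite language with at least three variables, assume consistent beliefs and inputs, and classify states by their one-step update behavior. The 128 sets of postulates yield exactly six classes of compatible states, and these classes form a chain. Postulate (C2) forces a state to update by a single partial order, apart from one explicit family of exceptions. On exactly these states, all four DP postulates can be satisfied together along every sequence of inputs. Postulate (C1) allows a strictly larger class. Recognizing that class from explicitly listed preorders is $\Pi_2^p$-complete, and no finite set of first-order one-step postulates defines it over all finite languages.

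## Introduction

The AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985) govern the correction of beliefs about a fixed world. The KM postulates (Katsuno and Mendelzon 1991) govern the response to a change in the world. Both concern a single step. For sequences of revisions, Darwiche and Pearl (1997) moved from belief sets to belief states and added (C1)–(C4). Three later additions are (Nat) (Boutilier 1996), (Lex) (Nayak, Pagnucco, and Peppas 2003) and (Ind) (Booth and Meyer 2006; Jin and Thielscher 2007).

Rodrigues (2015) and Fermé and Gonçalves (2023) adapted these principles to update. Guan et al. (2023), in work continued by Fang et al. (2024), formulated them on belief states, so that each update starts from the result of the previous one. In their framework a state carries one partial preorder for each world that it considers possible. They showed that (C3), (C4), (Lex) and (Ind) can always be satisfied. They also constructed a state from which (C1), (C2) and (Nat) cannot. Their obstruction occurs in simple situations.

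**Example 1.** There are three lamps, and a world is a bit string recording which are on. An agent considers only $100$ and $010$ possible. She updates each world by switching an inclusion-minimal set of lamps. Updating by the set $\{000,100\}$ leaves both of its worlds possible, and so does updating by $\{000,010\}$. Updating by $\{000,100,010\}$ excludes $000$.

Suppose that all the lamps are first switched on. Postulate (C2) demands the same three answers afterwards. The agent now has one possible world, and hence one preorder. The first two answers say that neither $100$ nor $010$ is strictly below $000$. The third says that one of them is. ∎

Such an example rules out only the operators that have the offending state in their domain. It leaves open which states cause a conflict, and whether the remaining states can be updated indefinitely without reaching one that does.

This paper answers both questions, for finite languages with at least three variables and for consistent beliefs and inputs. Our contributions are as follows.

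1. For each of the 128 sets of postulates, we determine the one-step behaviors that occur in some KM operator satisfying the set (Theorem 3). The (in)compatibility theorems of Guan et al. are special cases. In particular, the KM postulates and all four DP postulates are jointly satisfiable, and we identify the largest domain on which this happens.
2. For operators satisfying (C2), we characterize the DP postulates by conditions on pairs of worlds (Theorem 4). The conditions of Guan et al. range over all sets of worlds.
3. We prove that compatibility with (C1) is $\Pi_2^p$-complete for explicitly listed preorders (Theorem 5). It has no finite axiomatization by first-order one-step postulates valid across finite languages (Theorem 6). The other classes are tractable and finitely axiomatizable relative to KM update.

We also apply the classification to the updates of Winslett and Forbus. Proofs are in the Appendix.

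## Formal Preliminaries

Let $\mathcal P$ be a finite set of at least three propositional variables, and let $M$ be its set of possible worlds. We write $[\phi]$ for the set of models of $\phi$, and $\mathtt{Form}(A)$ for a sentence whose set of models is $A$.

An *order* is a strict partial order. Only the strict part of a preorder affects its minimal elements, so we work with orders. An *interval order* (Fishburn 1985) is an order whose upper sets $U(x)=\{y: x<y\}$ are nested. Equivalently, there are no $t_1<z_1$ and $t_2<z_2$ with $t_1\not<z_2$ and $t_2\not<z_1$.

An *update operator* consists of a set of belief states, a belief set $\mathtt B(S)$ for each state $S$, and a state $S\triangledown\phi$ for each state $S$ and input $\phi$. **All belief sets and inputs are consistent.** Where (U5) below mentions an inconsistent conjunction, the resulting belief set is read as $\bot$. Some such convention is needed, because (U1)–(U3) already contradict (C2) when the first input is $\bot$.

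## Background

### The KM Postulates on Belief States

We use the postulates of Guan et al. (2023), and drop the symbol $\triangledown$ from their names.

- **(U1)** $\mathtt B(S\triangledown\phi)\models\phi$.
- **(U2)** If $\mathtt B(S)\models\phi$, then $\mathtt B(S\triangledown\phi)\equiv\mathtt B(S)$.
- **(U3)** $\mathtt B(S\triangledown\phi)$ is consistent.
- **(U4)** If $\phi\equiv\psi$, then $\mathtt B(S\triangledown\phi)\equiv\mathtt B(S\triangledown\psi)$.
- **(U5)** $\mathtt B(S\triangledown\phi)\land\psi\models\mathtt B(S\triangledown(\phi\land\psi))$.
- **(U6)** If $\mathtt B(S\triangledown\phi)\models\psi$ and $\mathtt B(S\triangledown\psi)\models\phi$, then $\mathtt B(S\triangledown\phi)\equiv\mathtt B(S\triangledown\psi)$.
- **(U7)** If $\mathtt B(S)$ is complete, then $\mathtt B(S\triangledown\phi)\land\mathtt B(S\triangledown\psi)\models\mathtt B(S\triangledown(\phi\lor\psi))$.
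- **(U8)** There are states $S_w$ for $w\in[\mathtt B(S)]$, with $[\mathtt B(S_w)]=\{w\}$, such that $\mathtt B(S\triangledown\phi)\equiv\bigvee_w\mathtt B(S_w\triangledown\phi)$ for all $\phi$.

The states $S_w$ do not depend on $\phi$. This is the reading used in the semantics and proofs of Guan et al. A *KM operator* is an operator satisfying (U1)–(U8).

A *faithful collective assignment* gives each state $S$ an order $<^S_w$ on $M$, with least element $w$, for every $w\in[\mathtt B(S)]$. Each such order must also be the order assigned to some state whose only possible world is $w$.

**Theorem 1** (Guan et al. 2023, Theorem 4). *An operator is a KM operator iff there is a faithful collective assignment such that*
$$[\mathtt B(S\triangledown\phi)]=\bigcup_{w\in[\mathtt B(S)]}\min([\phi],<^S_w).$$

### The Iterated Update Postulates

Write $S'=S\triangledown\phi$.

- **(C1)** If $\psi\models\phi$, then $\mathtt B(S'\triangledown\psi)\equiv\mathtt B(S\triangledown\psi)$.
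- **(C2)** If $\psi\models\neg\phi$, then $\mathtt B(S'\triangledown\psi)\equiv\mathtt B(S\triangledown\psi)$.
- **(C3)** If $\mathtt B(S\triangledown\psi)\models\phi$, then $\mathtt B(S'\triangledown\psi)\models\phi$.
- **(C4)** If $\mathtt B(S\triangledown\psi)\not\models\neg\phi$, then $\mathtt B(S'\triangledown\psi)\not\models\neg\phi$.
- **(Nat)** If $\mathtt B(S')\models\neg\psi$, then $\mathtt B(S'\triangledown\psi)\equiv\mathtt B(S\triangledown\psi)$.
- **(Lex)** If $\psi\not\models\neg\phi$, then $\mathtt B(S'\triangledown\psi)\models\phi$.
- **(Ind)** If $\mathtt B(S\triangledown\psi)\not\models\neg\phi$, then $\mathtt B(S'\triangledown\psi)\models\phi$.

For KM operators, (Nat) implies (C2), (Lex) implies (Ind), and (Ind) implies (C3) and (C4) (Guan et al. 2023). These implications use only (U1) and (U3). The result that we strengthen is the following.

**Theorem 2** (Guan et al. 2023, Theorems 7, 8, 12 and 13). *Some KM operator satisfies (C3), (C4), (Lex) and (Ind). There is a collection of preorders over three variables such that no KM operator having a state with this collection satisfies any of (C1), (C2) and (Nat).*

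## Update Strategies of Belief States

Different collections of preorders may give the same update results, so we classify the results. A *strategy* on a finite set $X$ maps each nonempty $N\subseteq X$ to a nonempty set $c(N)\subseteq N$. The strategy of a state $S$ is
$$c_S(N)=[\mathtt B(S\triangledown\mathtt{Form}(N))].$$

We write $c|_A$ for the restriction of $c$ to subsets of $A$, and $\mathrm{id}_X$ for the strategy $N\mapsto N$ on $X$. For strategies $c$ and $d$ on disjoint sets $A$ and $D$, their *sum* is
$$(c\oplus d)(N)=\begin{cases}c(N\cap A)&\text{if }N\cap A\neq\emptyset,\\ d(N)&\text{otherwise.}\end{cases}$$
Summands on the empty set are omitted.

**Definition 1.** A strategy $c$ on $X$ is

- *ordinal* if $c=\min(\cdot,<)$ for an order $<$ on $X$;
- *pointwise* if $c=\bigcup_{w\in K}\min(\cdot,<_w)$ for some nonempty $K\subseteq X$ and orders $<_w$ with least element $w$, in which case $K=c(X)$;
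- *hereditary* if $c|_A$ is pointwise for every nonempty $A\subseteq X$;
- *exceptional* if $|X|\ge3$, $c(X)=X\setminus\{x\}$ for some $x\in X$, and $c(N)=N$ for all $N\ne X$.

By Theorem 1, every state of a KM operator has a pointwise strategy. Unions of ordinal strategies are the path-independent choice functions of choice theory (Plott 1973; Aizerman and Malishevski 1981). Being pointwise further requires exactly one order for each member of $c(X)$, rooted at that member.

**Definition 2.** We use five classes of strategies on $M$.

- $\mathsf{Lin}$ consists of the strategies of linear orders.
- $\mathsf{Int}$ consists of the strategies of interval orders and the exceptional strategies.
- $\mathsf{Par}$ consists of the ordinal and the exceptional strategies.
- $\mathsf{Her}$ consists of the hereditary strategies.
- $\mathsf{KM}$ consists of the pointwise strategies.

The next two examples separate the three largest classes.

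**Example 2.** Let $e$ be the exceptional strategy on $\{a,b,x\}$ that omits $x$, and let $c=e\oplus\mathrm{id}_{M\setminus\{a,b,x\}}$. By Lemma 2 in the Appendix, $c$ is hereditary. It selects $x$ from $\{a,x\}$ and from $\{b,x\}$, but not from their union, which is a proper subset of $M$. Hence $c\notin\mathsf{Par}$. ∎

**Example 3.** This is a variant of the state behind Theorem 2. Let $K=\{u,v\}$, with linear orders beginning
$$u<v<a<b<x<b'\qquad\text{and}\qquad v<u<a<b'<x<b.$$
For $A=\{a,b,b',x\}$ we have $c(A)=\{a\}$. If $c|_A$ were pointwise, it would therefore be ordinal. But $c$ selects $x$ from $\{b,x\}$ and from $\{b',x\}$, and not from their union. Hence $c\in\mathsf{KM}\setminus\mathsf{Her}$. ∎

## (In)compatibility Results for All Sets of Postulates

### Classification Theorem

**Definition 3.** Let $\Gamma$ be a set of iterated postulates. A strategy is *$\Gamma$-compatible* if it is the strategy of a state of some KM operator that satisfies $\Gamma$ at all of its states and inputs.

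No assumption is made about what a state is. In particular, it may record the entire history of inputs.

**Theorem 3.** *Let $|\mathcal P|\ge3$, with consistent beliefs and inputs, and let $\Gamma$ be any set of the seven iterated postulates. The class of $\Gamma$-compatible strategies is given by the first applicable row of the following table.*

| Row | Condition on $\Gamma$ | Compatible strategies |
|---|---|---|
| 1 | contains (Nat) and (Lex) | $\emptyset$ |
| 2 | contains (Nat) and (Ind) | $\mathsf{Lin}$ |
| 3 | contains (Nat) and (C1) | $\mathsf{Int}$ |
| 4 | contains (Nat) or (C2) | $\mathsf{Par}$ |
| 5 | contains (C1) | $\mathsf{Her}$ |
| 6 | none of the above | $\mathsf{KM}$ |

*In rows 2–6, a single KM operator satisfying $\Gamma$ realizes the whole class. Moreover,*
$$\emptyset\subsetneq\mathsf{Lin}\subsetneq\mathsf{Int}\subsetneq\mathsf{Par}\subsetneq\mathsf{Her}\subsetneq\mathsf{KM}.$$

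Row 6 is essentially the positive result of Guan et al. Their negative result amounts to one strategy outside $\mathsf{Her}$.

By row 4, every strategy compatible with (C2) is also compatible with (C1)–(C4), (Lex) and (Ind) together. Outside the $|M|$ exceptional strategies, such a strategy simply minimizes one partial order. Rows 2 and 3 show that adding postulates to (Nat) restricts the shape of that order.

### Representation Theorem

For a state $S$, write $x<_Sy$ iff $y\notin c_S(\{x,y\})$. If $c_S\in\mathsf{Par}$, then $<_S$ is an order, and $c_S(N)=\min(N,<_S)$ for every $N\neq M$. Consider the following conditions, where $S'=S\triangledown\phi$.

- **(P1)** $<_S$ and $<_{S'}$ agree on $[\phi]$.
- **(P2)** $<_S$ and $<_{S'}$ agree on $[\neg\phi]$.
- **(P3)** If $x\in[\phi]$, $y\in[\neg\phi]$ and $x<_Sy$, then $x<_{S'}y$.
- **(P4)** If $x\in[\phi]$, $y\in[\neg\phi]$ and $y<_{S'}x$, then $y<_Sx$.

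**Theorem 4.** *A KM operator satisfies (C2) iff all of its states have strategies in $\mathsf{Par}$ and (P2) holds. In that case it satisfies (C$i$) iff (P$i$) holds, for $i=1,3,4$.*

These are Darwiche and Pearl's conditions for revision, written for strict orders. Iterated revision of partially ordered states, including extensions of the standard operators, was studied by Benferhat, Lagrue, and Papini (2005). There the single order is part of the framework. Here it is a consequence of (C2), up to the exceptional strategies.

## Recognizing Compatible Belief States

The definition of $\mathsf{Her}$ says that for every set of worlds there exists a suitable collection of orders. The next two theorems show that this description cannot be simplified much. In the first, the input lists the worlds and the orders of a state explicitly, and $\mathcal P$ varies with the input.

**Theorem 5.** *Deciding whether a given pointwise strategy is $\Gamma$-compatible is $\Pi_2^p$-complete when $\Gamma$ falls in row 5 of Theorem 3. It takes polynomial time for every other $\Gamma$.*

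A *one-step postulate* is a first-order sentence about the structure $(2^M,\subseteq,c)$, where $c(\emptyset)=\emptyset$. It may use connectives, entailment, completeness, the results of updating the current state, and arbitrary quantification over sentences. It may not name particular variables or other states. Postulates (U1)–(U7) have this form, as do the following.

- **(Q1)** $\mathtt B(S\triangledown\phi)$ is complete for every consistent $\phi$.
- **(Q2)** If $\phi\lor\psi$ is not valid, then at least one of $\mathtt B(S\triangledown\phi)$ and $\mathtt B(S\triangledown\psi)$ implies $\mathtt B(S\triangledown(\phi\lor\psi))$.
- **(Q3)** If $\phi\lor\psi$ is not valid, then $\mathtt B(S\triangledown\phi)\land\mathtt B(S\triangledown\psi)$ implies $\mathtt B(S\triangledown(\phi\lor\psi))$.

Without the proviso, (Q3) is Sen's (1971) expansion condition. Likewise, (Q2) without the proviso is disjunctive rationality, whose connection with interval orders is known (Rott 2014; Booth and Varzinczak 2026).

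**Theorem 6.** *Among pointwise strategies, (Q1), (Q2) and (Q3) define $\mathsf{Lin}$, $\mathsf{Int}$ and $\mathsf{Par}$, respectively. No finite set of one-step postulates defines $\mathsf{Her}$ among pointwise strategies for all finite $\mathcal P$.*

Both negative results rest on one encoding of list coloring in a belief state. The hardness result is analogous to the $\Pi_2^p$-completeness of choosability (Erdős, Rubin, and Taylor 1979). Earlier non-axiomatizability results for belief revision are due to Ben-Naim (2006) and Turán and Yaggie (2014). From the latter we take the idea of translating postulates into monadic second-order logic.

## Discussions

We first apply the classification to two standard updates. Let $\mathrm{diff}(w,x)$ be the set of variables on which $w$ and $x$ differ. Winslett (1988) puts $x<_wy$ iff $\mathrm{diff}(w,x)\subsetneq\mathrm{diff}(w,y)$. Forbus (1989) puts $x<_wy$ iff $|\mathrm{diff}(w,x)|<|\mathrm{diff}(w,y)|$. For either choice, let $c_\psi$ be the pointwise strategy with $K=[\psi]$.

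**Theorem 7.** *For both choices of orders, $c_\psi$ is compatible with (C2), or equivalently with (C1)–(C4), iff $\psi$ is equivalent to a possibly empty conjunction of literals. If $|\mathcal P|=4$ and $\psi$ says that at least two variables are true, then $c_\psi$ is not compatible with (C1).*

Only the first update is required to follow Winslett or Forbus here. The failures therefore cannot be avoided by using other orders at later steps.

They can be avoided by giving up one KM postulate.

**Theorem 8.** *There is an operator that realizes every pointwise strategy and satisfies (U1)–(U6), (U8), (C1)–(C4), (Lex) and (Ind).*

The conflicts involving only (C1) and (C2) thus depend on (U7), which limits a state with one possible world to one order.

## Conclusions

For finite languages with at least three variables, and for consistent beliefs and inputs, we have determined which update strategies are compatible with each set of the seven iterated postulates. Postulate (C2) reduces update to the minimization of a single partial order, up to explicit exceptions, and the other DP postulates then impose no further restriction. Postulate (C1) allows strategies that need several orders. Recognizing these strategies is $\Pi_2^p$-complete, and they have no uniform finite axiomatization by one-step postulates. We have not treated infinite languages or the variant in which all preorders are total.

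## Appendix: Supplemental Proofs

Let $c=c_S$, $A=[\phi]$ and $c'=c_{S\triangledown\phi}$. Then $c'(M)=c(A)$, and the iterated postulates say the following for all nonempty $N$.

| Postulate | If | then |
|---|---|---|
| (C1) | $N\subseteq A$ | $c'(N)=c(N)$ |
| (C2) | $N\cap A=\emptyset$ | $c'(N)=c(N)$ |
| (C3) | $c(N)\subseteq A$ | $c'(N)\subseteq A$ |
| (C4) | $c(N)\cap A\ne\emptyset$ | $c'(N)\cap A\ne\emptyset$ |
| (Nat) | $N\cap c(A)=\emptyset$ | $c'(N)=c(N)$ |
| (Lex) | $N\cap A\ne\emptyset$ | $c'(N)\subseteq A$ |
| (Ind) | $c(N)\cap A\ne\emptyset$ | $c'(N)\subseteq A$ |

For an order $<_i$, put ${\downarrow_i}x=\{x\}\cup\{y:y<_ix\}$.

**Lemma 1.** *Let $c=\bigcup_i\min(\cdot,<_i)$ on $X$. The strategy $c$ determines, and is determined by, the inclusion-minimal members of the families $\{{\downarrow_i}x\}_i$ for $x\in X$. It is ordinal iff each of these families has a least member.*

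*Proof.* For $x\in D\subseteq X$, we have $x\in c((X\setminus D)\cup\{x\})$ iff $D$ contains some ${\downarrow_i}x$. This proves the first claim and the forward direction of the second.

Conversely, let $D(x)$ be the least member of the family of $x$. If $y\in D(x)={\downarrow_i}x$ and $y\neq x$, then $D(y)\subseteq{\downarrow_i}y\subseteq D(x)\setminus\{x\}$. So the relation $y\in D(x)\setminus\{x\}$ is an order. By the first claim, it represents $c$. ∎

Let $<^w$ be the order obtained from $<$ by making $w$ least and keeping all comparisons between other elements.

**Lemma 2.**

1. *The strategy $\min(\cdot,<)$ on $X$ is pointwise, represented by the orders $<^w$ for $w\in\min(X,<)$. The exceptional strategy omitting $x$ is pointwise, represented by the orders $<^w$ for $w\neq x$, where $<$ is empty.*
2. *If $d$ is ordinal and $c$ is pointwise (resp. ordinal), then $c\oplus d$ is pointwise (resp. ordinal).*
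3. *If $c$ is pointwise on $X$ and $c(X)\subseteq A\subseteq X$, then $c|_A$ is pointwise.*

*Proof.* (1) The set $\min(N,<^w)$ is $\{w\}$ if $w\in N$, and $\min(N,<)$ otherwise. Let $K\subseteq\min(X,<)$ be nonempty. The union of these sets over $w\in K$ is then $K$ if $K\subseteq N$, and $\min(N,<)$ otherwise. If $K=\min(X,<)$, then $K\subseteq N$ implies $\min(N,<)=K$, which gives the first statement. Taking $<$ empty and $K=X\setminus\{x\}$ gives the second.

(2) Place each order representing $c$ entirely below the order of $d$.

(3) Restrict the orders to $A$. ∎

**Lemma 3.** *A pointwise strategy $c$ on $M$ belongs to $\mathsf{Par}$ iff*
$$c(N_1)\cap c(N_2)\subseteq c(N_1\cup N_2)\quad\text{whenever }N_1\cup N_2\ne M.\tag{$*$}$$

*Proof.* Ordinal and exceptional strategies clearly satisfy $(*)$. Suppose that $c$ satisfies $(*)$. Say that a set $N\ni x$ *rejects* $x$ if $x\notin c(N)$. Supersets of a rejecting set also reject, and $\{x\}$ does not reject $x$.

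Suppose first that, for every $x$, all minimal rejecting sets have two elements. Then $N$ rejects $x$ iff it contains some $y$ with $x\notin c(\{x,y\})$. These worlds $y$, together with $x$, form the least member of the family of $x$ in Lemma 1. So $c$ is ordinal.

Otherwise some $x$ has a minimal rejecting set $N$ containing distinct $y,z\neq x$. Then $x\in c(N\setminus\{y\})\cap c(N\setminus\{z\})$, and $(*)$ forces $N=M$. Hence $x\notin c(M)$, and no proper subset of $M$ rejects $x$.

Fix any $y\ne x$. As $x\in c(M\setminus\{y\})$, some $w\in c(M)$ has ${\downarrow_w}x\subseteq\{x,y\}$. Since $w\in{\downarrow_w}x$ and $w\neq x$, we get $w=y$. Thus $c(M)=M\setminus\{x\}$. Each $y\neq x$ is least in its own order, so no set rejects it. Therefore $c$ is exceptional. ∎

**Lemma 4.** *Let $\mathcal C$ be a class from Definition 2. Then $\mathcal C\subseteq\mathsf{KM}$. Suppose that for each $c\in\mathcal C$ and nonempty $A\subsetneq M$ there is $c'\in\mathcal C$ such that $c'(M)=c(A)$ and $(c,A,c')$ satisfies $\Gamma$. Then some KM operator satisfying $\Gamma$ has $\mathcal C$ as its class of strategies.*

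*Proof.* The inclusion follows from Lemma 2(1). Take $\mathcal C$ as the set of states, with $[\mathtt B(c)]=c(M)$. Let the successor of $c$ be $c'$ for $A\ne M$, and $c$ itself for $A=M$. The latter transition satisfies all seven postulates. The strategy of the state $c$ is $c$.

By Theorem 1, it suffices to represent each $c\in\mathcal C$ pointwise by orders whose own strategies belong to $\mathcal C$. Indeed, an order is determined by its strategy, so this gives a faithful collective assignment.

For $\mathsf{Lin}$ this is immediate. The classes $\mathsf{Par}$, $\mathsf{Her}$ and $\mathsf{KM}$ contain every ordinal strategy, by Lemma 2(1). For $\mathsf{Int}$, use the representations in Lemma 2(1). If $<$ is an interval order, then so is $<^w$, because its upper sets are $M\setminus\{w\}$ and the sets $U(x)\setminus\{w\}$ for $x\ne w$. ∎

### Proof of Theorem 3

**The chain.** Proper restrictions of strategies in $\mathsf{Par}$ are ordinal, so Lemma 2(1) gives $\mathsf{Par}\subseteq\mathsf{Her}$. The other inclusions are immediate. The strategy $\mathrm{id}_M$ lies in $\mathsf{Int}\setminus\mathsf{Lin}$. The order consisting of just two disjoint comparisons gives a strategy in $\mathsf{Par}\setminus\mathsf{Int}$. Examples 2 and 3 give the remaining separations.

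**Necessity.** Let $c=c_S$ for a state $S$ of a KM operator satisfying $\Gamma$.

*Row 5.* Update by a nonempty set $A$. The resulting strategy $c'$ is pointwise, and $c'(M)=c(A)\subseteq A$. By (C1) and Lemma 2(3), $c|_A=c'|_A$ is pointwise. So $c\in\mathsf{Her}$.

*Row 4.* Since (Nat) implies (C2), we may assume (C2). For $y\in M$, let $S_y=S\triangledown\mathtt{Form}(\{y\})$, and let $c_y$ be its strategy. As $c_y(M)=\{y\}$, this strategy is ordinal, with $y$ least. By (C2), it agrees with $c$ on subsets of $M\setminus\{y\}$. Choosing $y\notin N_1\cup N_2$ gives $(*)$. So $c\in\mathsf{Par}$ by Lemma 3.

This argument applies to every state of the operator. It also applies in rows 1–3, where we keep the notation $S_y$ and $c_y$.

*Row 3.* Suppose that $c\notin\mathsf{Int}$. Then $c=\min(\cdot,<)$, and there are $t_1<z_1$ and $t_2<z_2$ with $t_1\not<z_2$ and $t_2\not<z_1$. Let $A=\{t_1,t_2,z_1,z_2\}$, and choose $y\notin A$. Update $S_y$ by $A$, obtaining a strategy $d\in\mathsf{Par}$.

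The set $T=d(M)=c_y(A)=c(A)$ is contained in $\{t_1,t_2\}$ and contains none of $y,z_1,z_2$. By (C1), $d|_A=c|_A$. In particular $d(\{t_1,z_1\})=\{t_1\}$, so $d$ is not exceptional. Thus $d=\min(\cdot,\prec)$ for an order $\prec$ that agrees with $<$ on $A$.

By (Nat), $d(\{y,z_j\})=c_y(\{y,z_j\})=\{y\}$, so $y\prec z_j$ for $j=1,2$. Since $y\notin T=\min(M,\prec)$, we have $t_i\prec y$ for some $i$. Hence $t_i\prec z_{3-i}$, a contradiction.

*Row 2.* Suppose that $c(\{a,b\})=\{a,b\}$ with $a\neq b$. Choose a third world $y$, and update $S_y$ by $A=\{y,a\}$, obtaining $d$. We have $c_y(A)=\{y\}$ and $c_y(\{a,b\})=\{a,b\}$. So (Nat) gives $d(\{a,b\})=\{a,b\}$, while (Ind) gives $d(\{a,b\})\subseteq A$. This is impossible. Hence $c$ selects one world from every pair. As $c\in\mathsf{Par}$, it follows that $c\in\mathsf{Lin}$.

*Row 1.* Since (Lex) implies (Ind), the preceding argument shows that $c$ comes from a linear order. Take $x<y<z$ and update by $\{x,z\}$. Then (Nat) selects $y$ from $\{y,z\}$, whereas (Lex) excludes it.

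**Sufficiency.** We apply Lemma 4. Fix $c$ in the relevant class and a nonempty $A\subsetneq M$. Put $T=c(A)$. Each strategy $c'$ below has $c'(M)=T$. The constructions for rows 4–6 adapt lexicographic and natural revision.

*Row 6.* Let $c'=\mathrm{id}_T\oplus\mathrm{id}_{A\setminus T}\oplus\mathrm{id}_{M\setminus A}$. It is ordinal. The transition satisfies (Lex), and hence (Ind), (C3) and (C4).

*Row 5.* Let $c'=c|_A\oplus\mathrm{id}_{M\setminus A}$. The transition satisfies (C1) and (Lex). The restriction of $c'$ to a nonempty set $D$ is $c|_{D\cap A}\oplus\mathrm{id}_{D\setminus A}$, which is pointwise by Lemma 2. So $c'\in\mathsf{Her}$.

*Row 4, without (Nat).* Let $c'=c|_A\oplus c|_{M\setminus A}$. Both summands are ordinal, so $c'$ is ordinal. The transition satisfies (C1), (C2) and (Lex), and hence all postulates other than (Nat).

*Row 4, with (Nat).* As no earlier row applies, $\Gamma$ contains at most (Nat), (C2), (C3) and (C4). Let $c'=\mathrm{id}_T\oplus c|_{M\setminus T}$, which is ordinal. If $N$ misses $T$, then $c'(N)=c(N)$. Otherwise $c'(N)$ is a nonempty subset of $A$. This gives all four postulates.

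*Row 3.* We need (Nat) and (C1)–(C4). If $c$ is exceptional, then $T=A$. The strategy $\mathrm{id}_A\oplus\mathrm{id}_{M\setminus A}$ comes from an interval order, and it gives (Nat), (C1) and (Lex).

Otherwise $c$ comes from an interval order $<$. Choose $t_0\in T$ whose upper set is largest among the members of $T$. Define $<'$ by the upper sets
$$U'(t_0)=M\setminus T,\qquad U'(x)=U(x)\setminus T\quad(x\ne t_0).$$
This relation is irreflexive, and its upper sets are nested. It is also transitive: if $x<'y$, then $y\in U'(x)\setminus U'(y)$, so $U'(y)\subseteq U'(x)$. Thus $<'$ is an interval order, and its minimal elements are exactly those of $T$. Let $c'=\min(\cdot,<')$.

- The two orders agree on $M\setminus T$. This gives (Nat), and hence (C2).
- Every element of $A\setminus T$ lies above a member of $T$, and hence above $t_0$. So $U(t_0)\cap A=A\setminus T$. Also $U(x)\cap T=\emptyset$ for all $x\in A$. The two orders therefore agree on $A$, which gives (C1).
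- Let $c(N)\subseteq A$ and $y\in N\setminus A$. Then $x<y$ for some $x\in N$. As $y\notin T$, we have $x<'y$. This gives (C3).
- If $N$ meets $T$, then so does $c'(N)$. Otherwise $c'(N)=c(N)$. This gives (C4).

*Row 2.* For a linear order, the preceding construction moves the least element of $A$ to the bottom. The result is linear, and (Nat) and (C1)–(C4) hold. Since every $c(N)$ is a singleton, (C3) implies (Ind). ∎

### Proof of Theorem 4

By Theorem 3, (C2) puts all strategies of the operator in $\mathsf{Par}$. Assume that they are all in $\mathsf{Par}$. We show that (C$i$) is equivalent to (P$i$) for each $i$.

Applying (C$i$) to two-element sets gives (P$i$). For the converse, first let $N=M$. Then (C2) is vacuous, and the other three postulates follow from $c'(M)=c(A)$. Now let $N\ne M$, so that both strategies minimize their orders on $N$. The cases $i=1,2$ are immediate.

For $i=3$, suppose that $c(N)\subseteq A$. Every $y\in N\setminus A$ has some $x\in c(N)$ with $x<_Sy$. By (P3), $y\notin c'(N)$.

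For $i=4$, suppose that $c'(N)\cap A=\emptyset$. Every $x\in N\cap A$ has some $y\in c'(N)$ with $y<_{S'}x$. By (P4), $x\notin c(N)$. ∎

### An Encoding of List Coloring

A *guard system* consists of disjoint finite sets $R$ of *colors*, $V$ of *vertices* and $E$ of *edges*, with the following data.

- Each vertex $v$ has a list $L(v)\subseteq R$.
- Each edge $e$ has a set of *ends* in $V$ and a nonempty set $G(e)\subseteq R$ of *guards*. As $v$ ranges over the ends of $e$, the sets $G(e)\cap L(v)$ are nonempty and pairwise disjoint.
- Each list contains a *private* color, which is in no other list and is not a guard.

Let $X=R\cup V\cup E$, and let
$$P(v)=\{v\}\cup L(v)\cup\{e\in E: v\text{ is an end of }e\}.$$
Define $c$ by declaring that an element $x\in N$ belongs to $c(N)$ iff one of the following holds:

- $x\in R$;
- $x\in E$ and $G(x)\not\subseteq N$;
- $x\in V$ and $P(x)\cap N=\{x\}$.

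This is a strategy. It selects all colors of $N$, all edges if $N$ has no color, and all vertices if $N$ has neither.

An edge $e$ is *live in* $A\subseteq X$ if $\{e\}\cup G(e)\subseteq A$. A *coloring* of $A$ assigns to every $v\in V\cap A$ a value $f(v)\in P(v)\cap c(A)$, so that distinct ends in $A$ of a live edge receive distinct values.

The set $P(v)\cap c(A)$ is nonempty for every $v\in V\cap A$. This is clear if $L(v)$ meets $A$. Otherwise every edge in $P(v)\cap A$ lacks a guard and so belongs to $c(A)$. If there is no such edge, then $v\in c(A)$. *To construct a coloring, it therefore suffices to color the ends of live edges.*

**Lemma 5.** *For nonempty $A\subseteq X$, the strategy $c|_A$ is pointwise iff $A$ has a coloring. Representing orders can be computed from a coloring in polynomial time.*

*Proof.* ($\Rightarrow$) Let $(<_w)_{w\in c(A)}$ represent $c|_A$. For $v\in V\cap A$, we have $v\in c((A\setminus P(v))\cup\{v\})$. So there is $w\in c(A)$ with ${\downarrow_w}v\subseteq P(v)$. Set $f(v)=w$. As $w$ is least, $w\in P(v)$.

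Suppose that distinct ends $u,v\in A$ of a live edge $e$ both receive $w$. Since $c(\{u,e\})=c(\{v,e\})=\{e\}$, we have $e<_wu$ and $e<_wv$. Hence ${\downarrow_w}e\subseteq P(u)\cap P(v)$, and this set contains no guard of $e$. So $e$ is $<_w$-minimal in $\{e\}\cup G(e)$, contrary to the definition of $c$.

($\Leftarrow$) Let $f$ be a coloring, and fix $w\in c(A)$. Note that $w$ is not a live edge. For each live edge $e$, choose a guard $g_w(e)$ by the first applicable rule:

1. If $w\in G(e)$, choose $w$.
2. If an end $v\in A$ of $e$ has $f(v)=w$, choose a guard in $L(v)$. There is at most one such end.
3. Choose any guard.

Whenever an end $v$ of $e$ has $f(v)=w$, we get $g_w(e)\in L(v)$. Under rule 1, this holds because $w\in P(v)\cap R=L(v)$.

Set $D_w(w)=\emptyset$. For $x\in A\setminus\{w\}$, set
$$D_w(x)=\begin{cases}
\{w\}&\text{if $x$ is a color or an edge that is not live},\\
\{w,g_w(x)\}&\text{if $x$ is a live edge},\\
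(P(x)\cap A)\setminus\{x\}&\text{if $x\in V$ and $f(x)=w$},\\
(A\setminus V)\cup\{w\}&\text{if $x\in V$ and $f(x)\ne w$}.
\end{cases}$$
Define $y<_wx$ iff $y\in D_w(x)$. This relation is irreflexive, and $w$ lies below every other element.

For transitivity, let $y\in D_w(x)$. No vertex other than $w$ belongs to $D_w(x)$. So $D_w(y)\subseteq\{w\}\subseteq D_w(x)$ unless $y$ is a live edge. If $y$ is a live edge, then $x$ is a vertex, and we need $g_w(y)\in D_w(x)$. This is clear when $f(x)\neq w$. When $f(x)=w$, the vertex $x$ is an end of $y$, and so $g_w(y)\in L(x)\cap A$.

It remains to check that these orders represent $c|_A$. Let $x\in N\subseteq A$.

- If $x$ is a color or an edge that is not live, then $x\in c(N)$ and $x\in c(A)$. It is least in $<_x$.
- If $x$ is a live edge, every $D_w(x)$ contains a guard of $x$, and $D_g(x)=\{g\}$ for each guard $g$. So $x$ is minimal in $N$ for some order iff $G(x)\not\subseteq N$.
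- If $x$ is a vertex, every $D_w(x)$ contains $(P(x)\cap A)\setminus\{x\}$, with equality for $w=f(x)$. This includes the case $w=x$, where both sets are empty. So $x$ is minimal in $N$ for some order iff $P(x)\cap N=\{x\}$. ∎

The private colors give a coloring of $X$, so $c$ itself is always pointwise. By adding unused colors, we can make $|X|$ a power of two that is at least 8, and identify $X$ with $M$. Below, private colors are left implicit when lists are specified.

### Proof of Theorem 5

**Upper bounds.** By Lemma 1, we can test in polynomial time whether two listed collections of orders have the same strategy. We can also test whether a strategy is ordinal and, if so, compute its order. Comparing with the $|M|$ exceptional strategies, and checking the order for nestedness or linearity, decides $\mathsf{Par}$, $\mathsf{Int}$ and $\mathsf{Lin}$. Rows 1 and 6 are trivial.

Membership in $\mathsf{Her}$ says that for every nonempty $A$ there are orders on $A$, rooted at the members of $c(A)$, whose strategy equals $c|_A$. This is a $\Pi_2^p$ condition.

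**Hardness.** Deciding the truth of $\Phi=\forall\vec x\,\exists\vec y\,F$, with $F$ in conjunctive normal form, is $\Pi_2^p$-complete (Stockmeyer 1976; Wrathall 1976). We may assume that no clause mentions a variable twice. We may also assume that every clause has at least two existential literals. To arrange this, replace each clause by its four extensions with literals on two fresh existential variables.

We build a guard system. Its colors are the literals on the existential variables, the universal variables, and the private and unused colors.

- Each existential variable $y$ has a vertex $v_y$ with list $\{y,\neg y\}$.
- Each clause $C$ has a vertex $v_C$. Its list consists of the existential literals of $C$ and the universal variables that occur positively in $C$.
- For each existential literal $\ell$ of $C$, on the variable $y$, there is an edge $e_{C,\ell}$ with ends $v_C$ and $v_y$. Its guards are the complement $\bar\ell$, the other existential literals of $C$, and the universal variables that occur negatively in $C$.

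The only guard of $e_{C,\ell}$ in $L(v_y)$ is $\bar\ell$. Its guards in $L(v_C)$ are the other existential literals of $C$. So this is a guard system, and Lemma 5 produces orders for its strategy $c$ in polynomial time. The two ends of $e_{C,\ell}$ share only the color $\ell$. We show that $\Phi$ is true iff $c$ is hereditary.

($\Rightarrow$) Let $A\subseteq X$ be nonempty. Make each universal variable true iff it belongs to $A$, and extend this to an assignment satisfying $F$. We color the ends of live edges.

Give $v_y$ the false literal on $y$ if that literal is in $A$. Otherwise give it the true literal, which is in $A$ because it guards a live edge at $v_y$.

If $v_C$ is an end of a live edge, every universal variable occurring negatively in $C$ is in $A$, and so is true. A true literal of $C$ is therefore either a positive universal variable or an existential literal. Choose one.

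- If it is a universal variable $x$, then $x\in A$. Give $v_C$ the color $x$, which is in no list $L(v_y)$.
- If it is an existential literal $\ell\in A$, give $v_C$ the color $\ell$. A clash could occur only on $e_{C,\ell}$. If that edge is live, then the false literal $\bar\ell$ is in $A$, and the other end has color $\bar\ell$.
- If it is an existential literal $\ell\notin A$, then the only live edge at $v_C$ is $e_{C,\ell}$, since $\ell$ guards the others. Give $v_C$ a guard of this edge from its list. This color differs from $\ell$, so there is no clash.

Thus every $A$ has a coloring, and $c$ is hereditary by Lemma 5.

($\Leftarrow$) Fix an assignment $\sigma$ to the universal variables. Let $R_\sigma$ consist of all existential literals and the universal variables that are true in $\sigma$. Put
$$A=V\cup R_\sigma\cup\{e\in E:G(e)\subseteq R_\sigma\}.$$
Every edge in $A$ is live and every list meets $A$, so $c(A)=R_\sigma$. By Lemma 5, $A$ has a coloring $f$. Extend $\sigma$ by making each literal $f(v_y)$ false.

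Let $C$ be a clause not already satisfied by $\sigma$. Then all edges $e_{C,\ell}$ are live, and $f(v_C)$ is an existential literal $\ell$ of $C$. The other end of $e_{C,\ell}$ must have color $\bar\ell$, so $\ell$ is true. Hence $F$ is satisfied, and $\Phi$ is true. ∎

### Proof of Theorem 6

**The three definable classes.** The claim for (Q3) is Lemma 3. Under (Q1), $c(M)$ is a singleton, so $c$ is ordinal. Applying (Q1) to pairs shows that its order is linear. The converse is clear.

Postulate (Q2) implies (Q3), and exceptional strategies satisfy it. It remains to consider $c=\min(\cdot,<)$.

If (Q2) fails for $N_1,N_2$, choose $z_i\in c(N_i)\setminus c(N_1\cup N_2)$ for $i=1,2$. There are $t_i\in N_{3-i}$ with $t_i<z_i$, and the minimality of $z_{3-i}$ gives $t_i\not<z_{3-i}$. So $<$ is not an interval order. Conversely, given such $t_i$ and $z_i$, the sets $\{t_2,z_1\}$ and $\{t_1,z_2\}$ violate (Q2), because $|M|>4$.

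**A family that compares two numbers.** For $p,q\ge1$, take colors $r_1,\dots,r_q$. For each $i\le p$, take three further colors $g_i,s_i,t_i$ and four vertices with lists
$$L(v_i)=\{g_i,r_1,\dots,r_q\},\quad L(\alpha_i)=\{g_i,s_i\},\quad L(\beta_i)=\{g_i,t_i\},\quad L(\gamma_i)=\{s_i,t_i\}.$$
The edges are as follows.

| Edge | Ends | Guards |
|---|---|---|
| $e_i$ | $v_i,\alpha_i,\beta_i$ | $r_1,\dots,r_q,s_i,t_i$ |
| $e_i'$ | $\alpha_i,\gamma_i$ | $g_i,t_i$ |
| $e_i''$ | $\beta_i,\gamma_i$ | $g_i,s_i$ |
| $z$ | $v_1,\dots,v_p$ | $g_1,\dots,g_p$ |

Add the private colors and $m$ unused colors. This is a guard system, and we call its strategy $c_{p,q,m}$. We claim that $c_{p,q,m}$ is hereditary iff $p\le q$.

Suppose that it is hereditary, and let $A$ consist of everything except the private colors. All edges are live, and $c(A)$ consists of colors. Let $f$ be a coloring of $A$. If $f(v_i)=g_i$, then $e_i$ forces $f(\alpha_i)=s_i$ and $f(\beta_i)=t_i$, which leaves no color for $\gamma_i$. So every $f(v_i)$ is one of $r_1,\dots,r_q$. The edge $z$ then gives $p\le q$.

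Conversely, let $p\le q$ and let $A$ be any nonempty set. If all $r_j$ belong to $A$, color $v_i$ with $r_i$. Otherwise no $e_i$ is live, and we color $v_i$ with $g_i$ if $z$ is live. In either case there is no clash on $z$. Now fix $i$.

- If $g_i,s_i,t_i\in A$, color $\alpha_i,\beta_i,\gamma_i$ with $g_i,t_i,s_i$, respectively.
- Otherwise at most one of $e_i,e_i',e_i''$ is live. Give each of its ends a guard of that edge from its own list. If the edge is $e_i$, the color $r_i$ of $v_i$ is already such a guard.

This gives a coloring of $A$, and the claim follows from Lemma 5.

**Non-definability.** Suppose that a finite set of one-step postulates defines $\mathsf{Her}$, and let $\theta$ be their conjunction. Encode the system above as the word $\mathbf u^p\mathbf r^q\mathbf z\mathbf d^m$, whose positions are the elements of $X$. Here $\mathbf u$ is a block of 14 distinct letters. They stand for the three colors, four vertices, three edges and four private colors with a common index $i$. The three further letters $\mathbf r$, $\mathbf z$ and $\mathbf d$ mark the colors $r_j$, the edge $z$ and the unused colors.

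Membership in a list, being an end, and being a guard depend only on the letters at two positions and on whether the positions lie in the same block. These relations are first-order definable on such words, uniformly in $p,q,m$. Hence so is the relation $c(Y)=Z$, with $Y$ and $Z$ as set variables. Thus $\theta$ translates into a monadic second-order sentence that holds in the word iff $\theta$ holds for $c_{p,q,m}$.

Every monadic second-order sentence defines a regular language of finite words (Büchi 1960). The syntactic monoid of this language is finite. So there is $n\ge1$ such that, for every word $\mathbf s$, the factors $\mathbf s^n$ and $\mathbf s^{2n}$ can be exchanged without affecting membership.

Choose $m\ge n$ such that $29n+1+m$ is a power of two. The words
$$\mathbf u^{2n}\mathbf r^n\mathbf z\mathbf d^m\qquad\text{and}\qquad\mathbf u^{n}\mathbf r^n\mathbf z\mathbf d^{m+14n}$$
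both have this length, so they encode pointwise strategies over the same propositional language. By the choice of $n$, these strategies agree on $\theta$. The second is hereditary and the first is not, a contradiction. ∎

### Proof of Theorem 7

Let $k=|\mathcal P|$ and $K=[\psi]$, and let $\delta$ be Hamming distance. Say that $w$ is *between* $x$ and $w'$ if $\delta(x,w)+\delta(w,w')=\delta(x,w')$. Equivalently, $\mathrm{diff}(x,w)\subseteq\mathrm{diff}(x,w')$. For both choices of orders, we claim that
$${\downarrow_w}x\subseteq{\downarrow_{w'}}x\quad\text{iff}\quad w\text{ is between }x\text{ and }w'.$$

For Winslett's orders this holds because ${\downarrow_w}x$ is the set of worlds between $x$ and $w$. For Forbus's orders, the direction from right to left follows from the triangle inequality. For the other direction we may assume $w\ne x$. The set ${\downarrow_w}x\setminus\{x\}$ is the ball of radius $\delta(w,x)-1$ around $w$. It contains a world at distance $\min\{k,\delta(w',w)+\delta(w,x)-1\}$ from $w'$. This distance must be less than $\delta(w',x)\le k$, which forces $w$ to be between $x$ and $w'$.

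By Lemma 1, $c_\psi$ is therefore ordinal iff every $x$ has some $w\in K$ lying between $x$ and every member of $K$. If $K$ is a subcube, the member of $K$ nearest to $x$ has this property.

Conversely, assume the property, and let $x$ be between $u,v\in K$. The corresponding $w$ satisfies $\mathrm{diff}(x,w)\subseteq\mathrm{diff}(x,u)\cap\mathrm{diff}(x,v)=\emptyset$, so $x\in K$. In particular, $K$ is closed under flipping any variable that is not constant on $K$. Hence $K$ is a subcube.

The strategy $c_\psi$ is never exceptional. If $x\notin K$, then $c_\psi$ rejects $x$ from the set consisting of $x$ and its $k$ neighbors, and this is a proper subset of $M$. The first statement now follows from Theorem 3.

For the second, let $A$ consist of the all-false world $o$ and its four neighbors. For $w\in K$, the set ${\downarrow_w}o\cap A$ consists of $o$ and those neighbors whose true variable is true in $w$. This family has $\binom42=6$ minimal members. By Lemma 1, any representation of $c_\psi|_A$ needs at least six orders. Since $|c_\psi(A)|\le4$, this restriction is not pointwise. So $c_\psi\notin\mathsf{Her}$. ∎

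### Proof of Theorem 8

Take as states all strategies $c=\bigcup_i\min(\cdot,<_i)$ given by nonempty families of orders on $M$. Put $[\mathtt B(c)]=c(M)$, and let the update of $c$ by $A$ be $c|_A\oplus c|_{M\setminus A}$. This is again a state, obtained by placing $A$ below its complement in every order. The strategy of the state $c$ is $c$. Postulates (C1), (C2) and (Lex) hold by construction, and they give (Ind), (C3) and (C4).

Postulates (U1), (U3) and (U4) are immediate. Postulate (U5) holds for each order, and hence for the union. If $c(A)\subseteq N\subseteq A$, then $\min(N,<_i)=\min(A,<_i)$ for every $i$, so $c(N)=c(A)$. Taking $A=M$ gives (U2). Passing to the intersection of the two inputs gives (U6).

For (U8), let $K=c(M)$, and let $c_w$ be the update of $c$ by $\{w\}$ for each $w\in K$. Then $c_w(N)$ is $\{w\}$ if $w\in N$, and $c(N)$ otherwise. If $K\subseteq N$, the union of these sets is $K=c(N)$. Otherwise it is $c(N)\cup(K\cap N)$, which equals $c(N)$ by (U5). ∎
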